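# A FINITENESS PRINCIPLE FOR CONVEX STATE CONSTRAINTS IN PROBLEMS OF MINIMUM ENERGY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Helly type is proved for the problem of minimizing the $L^p$-norm of the $m$th derivatives of a function $x:R^n\to R^d$ under constraints $x(t)\in X(t)$. The sets $X(t)$ are closed and convex and satisfy a boundedness condition, but no regularity in $t$ and no interior points are required. It is assumed that $p>\max\{1,n/2\}$, and that $p>n$ if $m=1$. If every $k$ of the constraints can be met by a function whose $m$th derivatives are dominated by one fixed $g\in L^p$, then all can be met at cost at most $C\|g\|_p$, where $k$ and $C$ do not depend on $X$. For finite $p$, it follows that finitely supported multipliers split, without cancellation, into multipliers with at most $k$ atoms, and that families of these determine the optimal value up to a constant factor. For a controllable, time-invariant linear system with independent outputs, the principle is shown to hold for output constraints exactly when the system has a vector relative degree in some basis of outputs.

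**1. Introduction.** Rockafellar [10] showed that, in a convex problem of Bolza, a state constraint $x(t)\in X(t)$ is dual to the appearance of a measure in the costate equation. His existence theorem needs no regularity of $X(t)$ in $t$, but it takes a feasible arc for granted. His test for feasibility, the boundedness of the dual problem, needs an interiority condition and ranges over all costates.

For general $X$ one would like to know whether the constraints can be met, what this costs, and how complicated the multipliers that certify the cost must be. In finite dimensions the theorems of Helly and Carathéodory reduce such questions to boundedly many constraints at a time. We prove that, up to a constant factor, the same can be done for the problem

$$\text{Minimize}\quad \|\nabla^m x\|_p\tag{1.1}$$

subject to

$$x(t)\in X(t)\quad\text{for every }t\in R^n.\tag{1.2}$$

Here $x=(x_1,\dots,x_d)$, and $\nabla^mx$ lists the partial derivatives of order $m_i\ge1$ of each component $x_i$. The sets $X(t)\subset R^d$ are nonempty, closed and convex. They may be single points or all of $R^d$, and they need not be measurable in $t$. We put $m_*=\min\{2,m_1,\dots,m_d\}$ and assume

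$$\max\{1,\,n/m_*\}<p\le\infty,\tag{1.3}$$

so that functions of finite cost are continuous. For $n=1$, the variable $t$ is time, $\nabla^mx$ is the control, and every $p>1$ is allowed. If all $m_i\ge2$, quadratic costs in two and three variables are included.

Under a boundedness assumption stated in § 2, the main result is this. *There are constants $k$ and $C$, independent of $X$, such that if every $k$ of the constraints* (1.2) *can be met with $|\nabla^mx|\le g$, for one fixed nonzero $g\in L^p$, then all of them can be met with $\|\nabla^mx\|_p\le C\|g\|_p$.*

The condition is obviously necessary, since any feasible function supplies a majorant. The functions chosen for different sets of $k$ points need have nothing in common except $g$. For $p<\infty$, a common bound on their norms would not suffice. For example, when $n=d=m=1$, any $k$ of the conditions $x(j/N)=(-1)^jN^{1/p-1}$, $0\le j\le N$, can be met at a cost independent of $N$, but together they cost $2N^{1/p}$.

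In § 2 we state a finiteness theorem for classes of functions with prescribed local oscillation. It is proved in §§ 3–5. The result just described is derived in § 6, together with its dual form, which concerns multipliers and costates. In § 7 we determine the time-invariant linear systems for which the principle is valid. We do not settle the case $p=1$, or the range $n/m<p\le n/2$ which arises when $m\ge3$.

Duality over arcs of bounded variation has been carried beyond [10] by Pennanen and Perkkiö [9], among others. The results closest to ours, however, belong to Whitney's extension problem. For $p=\infty$ and equal orders, the main result is the smooth selection theorem of Fefferman, Israel and Luli [7], which builds on Fefferman's finiteness theorem [5]. For first derivatives it follows from the Lipschitz selection theorem of Fefferman and Shvartsman [8], which we use.

For finite $p$ and higher derivatives, the earlier work known to us concerns interpolation, where each $X(t)$ is a point or the whole space. Trace norms are described in [6] for $p>n$, and by six-point quantities in [13] for $m=n=2<p$. For $p\le n$, special planar sets are treated in [2], [3]. We know of no earlier finiteness principle for general convex constraints in Sobolev spaces of higher order with $p<\infty$.

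Several ideas are borrowed. The induction over sets of monomials, with its use of Helly's theorem and of dyadic stopping cubes, comes from [5], [7]. The description of Sobolev norms by a pointwise majorant goes back to Calderón [1] and was applied to extension problems by Shvartsman [14]. Choosing leading coefficients by a Lipschitz selection is Shvartsman's idea [11], [12].

The new difficulty is that, for $p\le n$, the leading coefficients of the polynomials approximating $x$ can drift without bound as the scale decreases. We remove part of this drift scale by scale (Lemma 4) and absorb the rest in one Lipschitz selection over all cubes (Lemma 5). Only afterwards do we decide where to stop.

**2. Oscillation classes.** Cubes are closed, with sides parallel to the axes. We write $\delta_Q$ for the side of $Q$, $cQ$ for its concentric dilate, and $Q(t,\delta)$ for the cube with center $t$ and side $\delta$.

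WEIGHT ASSUMPTION. *A number $\omega(Q)>0$ is given for each cube in $R^n$, and there are constants $a\ge1$ and $0\le\lambda<m_*$ such that*

$$\omega(Q)\le\omega(R)\le a(\delta_Q/\delta_R)^\lambda\,\omega(Q)\quad\text{whenever }R\subset Q.\tag{2.1}$$

Let $\mathscr P$ be the space of polynomial maps $P$ with $\deg P_i<m_i$, and let $D=\dim\mathscr P$. For continuous $x$ put

$$|x|_Q=\max_i\frac{\sup_Q|x_i|}{\omega(Q)\delta_Q^{m_i}},\qquad [x]_Q=\sup_{R\subset Q}\,\min_{P\in\mathscr P}|x-P|_R,\qquad \|x\|_Q=|x|_Q+[x]_Q,$$

and $[x]=\sup_Q[x]_Q$. We say that $x$ is *feasible on* $S$ if $x(t)\in X(t)$ for all $t\in S$.

BOUNDEDNESS ASSUMPTION. *Either $X(t)$ is bounded for every $t$ in some cube, or $X(t)=R^d$ for all but finitely many $t$.*

THEOREM 1. *There is an integer $k$, depending only on $n,d,m_1,\dots,m_d$, with the following property. Let the weight and boundedness assumptions hold, and suppose that on every set of at most $k$ points some $x$ with $[x]\le1$ is feasible. Then some $x$ with $[x]\le C$ is feasible on $R^n$, where $C$ depends only on $n,d,m_1,\dots,m_d,a,\lambda$.*

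For $m_i=m\ge2$ and $\omega(Q)=1/\delta_Q$, the quantity $[x]$ is the Zygmund seminorm of order $m-1$. Thus Theorem 1 contains a finiteness principle for the Zygmund classes of every order. For interpolation with $m=2$, this is due to Shvartsman [11].

The symbol $\lesssim$ denotes inequality up to a constant with the same dependence as $C$. Two selection results will be used.

(H) *Let $E$ be finite. To each $S\subset E$ with $\#S\le(j+1)l$ let there correspond a nonempty convex set in a fixed space of dimension at most $j$, decreasing as $S$ increases. Then the sets with $\#S\le l$ have a common point.* This is immediate from Helly's theorem.

(FS) [8, Thm. 1.1] *Let a nonempty compact convex subset of $R^D$ be assigned to each point of a metric space. If every set of at most $2^D$ points admits a selection with Lipschitz constant $1$, then the whole space admits a selection whose Lipschitz constant depends only on $D$.*

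A *monomial* $\mu$ is $t^\alpha$ times the $i$th unit vector, where $|\alpha|<m_i$. Its *height* is $h(\mu)=m_i-|\alpha|$. It is *top* if $h(\mu)=1$ and *low* otherwise. Put

$$c_\mu(P,t)=\partial^\alpha P_i(t)/\alpha!,\qquad \rho_\mu(Q)=\omega(Q)\delta_Q^{h(\mu)}.$$

A coefficient divided by $\rho_\mu(Q)$ is said to be *$Q$-normalized*. For $t\in Q$, the largest $Q$-normalized coefficient of $P$ at $t$ is comparable to $|P|_Q$. The vector of top coefficients does not depend on $t$ and is denoted by $TP$. Let $J_Q$ be the orthogonal projection of $L^2(Q)^d$ onto $\mathscr P$, and let $T_Q=TJ_Q$. Then

$$|x-J_Qx|_Q\le c_0[x]_Q\tag{2.2}$$

for a constant $c_0$. Fix $\gamma=(m_*-\lambda)/3\in(0,1)$. If $R$ meets $Q$ and $\delta_R\lesssim\delta_Q$, then (2.1) gives

$$\omega(R)\delta_R^h\lesssim(\delta_R/\delta_Q)^\gamma\,\omega(Q)\delta_Q^h\quad\text{for }m_*\le h\le\max_i m_i.\tag{2.3}$$

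LEMMA 1. *Let $t\in R\subset Q$, $\theta=\delta_R/\delta_Q$ and $[x]_Q<\infty$.*

(a) *Each $x_i$ has a Taylor expansion at $t$ with remainder $o(|s-t|^{m_i-2})$. Its coefficients $c_\mu(x,t)$, $\mu$ low, are such that $\|x\|_R$ is comparable to*

$$[x]_R+\max_{\mu\text{ low}}\frac{|c_\mu(x,t)|}{\rho_\mu(R)}+\frac{|T_Rx|}{\omega(R)\delta_R}.$$

(b) $|T_Rx-T_Qx|\lesssim[x]_Q\,\delta_Q\min\{\omega(R),\,\theta^{\gamma-1}\omega(Q)\}$.

(c) *If $t'\in R$ and $\mu$ is low, then $|c_\mu(x,t)-c_\mu(x,t')|\lesssim\theta^\gamma\|x\|_Q\,\rho_\mu(Q)$.*

(d) *If $\varphi$ is a smooth scalar function with $|\nabla^j\varphi|\lesssim\delta_Q^{-j}$ on $Q$ for $0\le j\le\max m_i$, then $\|\varphi x\|_Q\lesssim\|x\|_Q$. If $\varphi$ is also affine, then*

$$[\varphi x]_Q\lesssim[x]_Q+|T_Qx|/(\omega(Q)\delta_Q).$$

*Proof.* Join $R$ to $Q$ by an increasing chain of cubes $R_l$ whose sides double at each step, except perhaps the last. By (2.2), the $\mu$th coefficient at $t$ of $J_{R_l}x-J_{R_{l+1}}x$ is $\lesssim[x]_Q\,\rho_\mu(R_l)$. Summing for top $\mu$ and using either half of (2.1), we get (b).

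For low $\mu$ the sum is geometric, by (2.3). Hence $c_\mu(J_Rx,t)$ has a limit $c_\mu(x,t)$ as $R$ shrinks to $t$, and differs from it by $\lesssim[x]_R\,\rho_\mu(R)$. With (2.2) and (b), this proves (a).

For (c), let $Z$ be the polynomial formed from the low coefficients of $x$ at $t'$. Apply (a) to $x-Z$, first at $t'$ and then at $t$. This gives

$$|c_\mu(x-Z,t)|\lesssim[x]_Q\,\rho_\mu(R)+|T_Rx|\,\delta_R^{h(\mu)-1},$$

which has the required size by (2.3) and (b). The coefficient of $Z$ itself changes by $\lesssim\theta\|x\|_Q\,\rho_\mu(Q)$ between $t'$ and $t$.

For (d), write $\varphi x=\varphi(x-J_Rx)+\varphi J_Rx$ on $R$. The first term is controlled by (2.2). By Leibniz's rule, $|\nabla^m(\varphi J_Rx)|$ is bounded by a sum of terms $\delta_Q^{-h(\mu)}|c_\mu(J_Rx,\cdot)|$. On $R$ the low terms are $\lesssim\|x\|_Q\,\omega(Q)$, and they are absent when $\varphi$ is affine. The top terms are $\lesssim|T_Qx|/\delta_Q+[x]_Q\,\omega(R)$, by (b). Since $\omega(Q)\le\omega(R)$, Taylor's formula finishes the proof.

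**3. Free directions.** Order the monomials by decreasing height, breaking ties lexicographically in $(\alpha,i)$. This order, written $\prec$, is preserved by multiplication by a coordinate $t_j$.

A *label* is a set $\mathscr A$ of low monomials. Its *rank* is the pair consisting of the sum of their heights and the negative of the sum of their positions in the order. Ranks are compared lexicographically. Thus the rank rises if an element is added, or if an element is replaced by an earlier one.

Let $Q$ have center $t$, let $P\in\mathscr P$, and let $S\subset Q$. An *$(\mathscr A,M)$-system* for $(Q,P,S)$ consists of functions $x$ and $e_\mu$, $\mu\in\mathscr A$, on $Q$ such that

$$\|x-P\|_Q\le M,\qquad\|e_\mu\|_Q\le M,\qquad c_\nu(e_\mu,t)=\delta_{\mu\nu}\,\rho_\mu(Q)\quad(\mu,\nu\in\mathscr A),$$

and such that $x$ and all the functions $x\pm e_\mu/M$ are feasible on $S$. The systems form a convex set, which decreases as $S$ increases.

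LEMMA 2. *For each label $\mathscr A$ there is an integer $k(\mathscr A)$, and for each $M\ge1$ there are constants $\varepsilon_0\in(0,1)$ and $C_0$, with the following property. Let $E\subset Q$ be finite, and suppose that $(Q,P,S)$ has an $(\mathscr A,M)$-system for every $S\subset E$ with $\#S\le k(\mathscr A)$. Then some $x$ with $\|x-P\|_{\varepsilon_0Q}\le C_0$ is feasible on $E\cap\varepsilon_0Q$.*

Here $k(\mathscr A)$ does not depend on $M$, $a$ or $\lambda$. The proof occupies §§ 4 and 5.

*Proof of Theorem 1 from Lemma 2.* Take $k=(D+1)k(\varnothing)$. If there are only finitely many constraints, the hypothesis involves finitely many functions, and we may intersect $X(t)$ with a large ball for $t$ in some cube. So assume the first alternative of the boundedness assumption. In that cube fix a finite set $Z$ on which no nonzero member of $\mathscr P$ vanishes.

Let $\varepsilon_0,C_0$ correspond to $\mathscr A=\varnothing$ and $M=1+c_0$. Let $E\supset Z$ be finite, and take $Q$ with $E\subset\varepsilon_0Q$. By (H), there is a $P$ such that each $S\subset E$ with $\#S\le k(\varnothing)$ has a feasible $x$ with $[x]\le1$ and $J_Qx=P$. Lemma 2 gives a function feasible on $E$ with $[x]_{\varepsilon_0Q}\le C_0$.

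These functions are bounded on $Z$, uniformly in $E$ and $Q$. By (2.2) they are uniformly bounded on each fixed cube. They are equicontinuous there, by Lemma 1(c) for components with $m_i\ge2$ and by (2.3) for the others. As $E$ and $Q$ increase, they have a cluster point for locally uniform convergence. It is feasible everywhere and satisfies $[x]\le C_0$.

The next lemma produces systems with new labels.

LEMMA 3. *Let $R\subset H$ be cubes with the same center $t$, and let $K\ge1$. Let $x,v_1,\dots,v_r$ be functions on $R$ with $\|x-P\|_R\le K$ and*

$$[v_j]_R\le K,\qquad|c_\mu(v_j,t)|\le K\rho_\mu(H)\ \ (\mu\text{ low}),\qquad|T_Rv_j|\le K\omega(H)\delta_H^2/\delta_R.\tag{3.1}$$

*Suppose that $x$, $x+v_1/K$ and $x\pm v_j/K$, $j\ge2$, are feasible on $S\subset R$. Suppose that, for some label $\mathscr B$ with $r$ elements,*

$$\big|\det\big(c_\mu(v_j,t)/\rho_\mu(H)\big)_{j\le r,\ \mu\in\mathscr B}\big|\ge1/K.$$

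*Then $(R,P,S)$ has a $(\mathscr B',K')$-system, where the rank of $\mathscr B'$ is at least that of $\mathscr B$, and $K'$ depends only on $K$.*

*Proof.* Constants in this proof may depend on $K$. Put $\theta=\delta_R/\delta_H$. Passing from $H$-normalized to $R$-normalized coefficients multiplies the minor belonging to a label by $(\omega(H)/\omega(R))^r\theta^{-\sigma}$, where $\sigma$ is the sum of the heights in that label.

Among the $r$-element labels of rank at least that of $\mathscr B$, let $\mathscr B'$ have the largest $R$-normalized minor in absolute value. A label of lower rank has no larger $\sigma$ than $\mathscr B$, so its $R$-normalized minor is $\lesssim$ that of $\mathscr B$. Thus every minor is $\lesssim$ that of $\mathscr B'$.

Choose $e_\mu=\sum_jb_{\mu j}v_j$ so that $c_\nu(e_\mu,t)=\delta_{\mu\nu}\rho_\mu(R)$ for $\mu,\nu\in\mathscr B'$. By Cramer's rule, all $R$-normalized low coefficients of $e_\mu$ are $\lesssim1$. Its $H$-normalized low coefficients are therefore $\lesssim\theta^2\omega(R)/\omega(H)$. Inverting the matrix belonging to $\mathscr B$, we find

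$$|b_{\mu j}|\lesssim\theta^2\omega(R)/\omega(H)\lesssim1.$$

Hence $[e_\mu]_R\lesssim1$ and $|T_Re_\mu|\lesssim\omega(R)\delta_R$. Lemma 1(a) gives $\|e_\mu\|_R\lesssim1$.

Among the functions $\pm e_\mu$, let $e$ have the largest coefficient of $v_1$. Put $x'=x+\kappa e$ for a small constant $\kappa>0$. Each of $x'$ and $x'\pm\kappa e_\mu$ equals $x$ plus a small combination of the $v_j$ in which $v_1$ has a nonnegative coefficient. All are feasible on $S$, by convexity.

**4. Selection of local polynomials.** We prove Lemma 2 by downward induction on rank. Fix $\mathscr A$, and assume the lemma for all labels $\mathscr B$ of higher rank, if there are any. Put

$$k_3=1+\sum_{\mathscr B}k(\mathscr B),\quad k_2=(2^DD+1)k_3,\quad k_1=(D^2+1)k_2,\quad k(\mathscr A)=(D+1)k_1.$$

Call a pair $(R,P')$ *$M'$-improvable* if, for each $S\subset E\cap R$ with $\#S\le k_3$, the triple $(R,P',S)$ has a $(\mathscr B,M')$-system for some $\mathscr B$ of higher rank. In that case one $\mathscr B$ serves for all $S$ with $\#S\le k(\mathscr B)$. Otherwise the union of one exceptional set for each $\mathscr B$ would have no system. So *the conclusion of Lemma 2 holds for an $M'$-improvable pair, with constants depending only on $M'$.*

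By rescaling we assume $Q=Q(0,1)$ and $\omega(Q)=1$. From now on $\lesssim$ may depend on $M$. Until the last step of § 5, it does not depend on the parameters $\varepsilon$ and $L$ introduced below.

We use repeatedly the fact that a bounded matrix with unit diagonal has determinant at least $1/2$ if its entries on one side of the diagonal are small enough. The number $\eta>0$ is a threshold for this, depending only on $M$.

Suppose first that $\mu\in\mathscr A$, while $t_j\mu$ is low and not in $\mathscr A$. Take a system for a given $S$. If $|c_\nu(e_{\mu'},0)|>\eta$ for some $\nu\prec\mu'\in\mathscr A$, apply Lemma 3 with $R=H=Q$ to the label in which $\nu$ replaces $\mu'$. Otherwise adjoin the function $t_je_\mu$. It has bounded norm by Lemma 1(d), and $x\pm t_je_\mu/M$ is feasible on $S$. The matrix for $\mathscr A\cup\{t_j\mu\}$ is then nearly triangular, and Lemma 3 applies again. Thus $(Q,P)$ is improvable, and we are done.

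We may therefore assume that no such $\mu$ exists. Let $\mathscr J$ consist of $\mathscr A$ and the top monomials of the form $t_j\mu$ with $\mu\in\mathscr A$. This set contains every monomial that is a multiple of one of its members. Hence the space

$$W=\{P'\in\mathscr P\mid c_\mu(P',t)=0\text{ for all }\mu\in\mathscr J\}$$

does not depend on $t$. Put $\operatorname{dist}_RF=\min_{w\in W}|F-w|_R$.

Let $Q_1=\varepsilon Q$, with $\varepsilon$ small, and discard the points of $E$ outside $Q_1$. By (H), there is a $P_1$ such that every $S\subset E$ with $\#S\le k_1$ has a system with $J_{Q_1}x=P_1$. For each $t\in Q_1$, a second use of (H) lets us also prescribe the low coefficients of the $e_\mu$ at $t$, simultaneously for all $S$ with $\#S\le k_2$. By Lemma 1(c), the matrix $(c_\nu(e_\mu,t))_{\mu,\nu\in\mathscr A}$ is $I+O(\varepsilon^\gamma)$, and we multiply the $e_\mu$ by its inverse.

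This yields a constant $K_0\lesssim1$ and numbers $a_{\mu\nu}(t)$, for $\mu\in\mathscr A$ and $\nu$ low, such that $|a_{\mu\nu}|\le K_0$ and $a_{\mu\nu}=\delta_{\mu\nu}$ when $\nu\in\mathscr A$. By a *frame at $t$* we mean functions $f_\mu$, $\mu\in\mathscr A$, with

$$\|f_\mu\|_Q\le K_0,\qquad c_\nu(f_\mu,t)=a_{\mu\nu}(t).$$

What has been shown is that, for $t\in Q_1$ and $\#S\le k_2$, there are a function $x$ and a frame at $t$ such that

$$\|x-P_1\|_{Q_1}\le K_0,\qquad x\text{ and }x\pm f_\mu/K_0\text{ are feasible on }S.\tag{4.1}$$

For any frame and any cube $R\subset Q$, Lemma 1(b) and (2.3) give

$$|T_Rf_\mu|\lesssim\delta_R^{\gamma-1},\qquad\rho_\mu(R)\lesssim\delta_R^\gamma.\tag{4.2}$$

The $R$-normalized low coefficients of $\rho_\mu(R)f_\mu$ at $t$ are $a_{\mu\nu}(t)\delta_R^{h(\mu)-h(\nu)}$. For $\nu\succ\mu$ they are bounded by $K_0$. The remaining off-diagonal ones are measured by

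$$\tau(t,\delta)=\max\{|a_{\mu\nu}(t)|\,\delta^{h(\mu)-h(\nu)}\mid\mu\in\mathscr A,\ \nu\prec\mu\},$$

an empty maximum being $0$. This is continuous and nonincreasing in $\delta$. We call $(t,\delta)$ *tame* if $\tau(t,\delta)\le\eta$.

LEMMA 4. *Let $\varepsilon$ be small enough. Suppose that $(t,s)$ is tame, $s\le\delta$, $Q(t,\delta)\subset Q_1$, and $f$ is a frame at $t$. If $[F]_{Q_1}\le B$ and $\operatorname{dist}_{Q(t,\delta)}F\le B$, then there is a function $u=\sum\varphi_\mu f_\mu$, vanishing outside $Q(t,\delta/2)$, such that*

$$\sum|\varphi_\mu|\lesssim B\varepsilon^\gamma,\qquad[u]_{Q_1}\lesssim B,\qquad|u|_H\lesssim B\quad(H\subset Q_1,\ \delta_H\ge\delta),$$

$$\operatorname{dist}_{Q(t,r)}(F-u)\lesssim B\quad\text{for }s\le r\le\delta.$$

*Proof.* Let $R_l=Q(t,\delta_l)$, where $\delta_l=2^{-l}\delta$, and consider an index $l$ with $\delta_l\ge s$. For $\mu\in\mathscr A$ put $z_\mu=\rho_\mu(R_l)f_\mu$. For each top $\nu\in\mathscr J$ choose one representation $\nu=t_j\mu$ with $\mu\in\mathscr A$, and put $z_\nu=\delta_l^{-1}(\,\cdot-t)_j\,z_\mu$.

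By (4.2) and $h(\mu)\ge2$, we have $[z_\mu]_{R_l}\lesssim\delta_l^\gamma$ and $|T_{R_l}z_\mu|\lesssim\delta_l^\gamma\,\omega(R_l)\delta_l$. Tameness and Lemma 1(a), (d) now give, for all $\nu\in\mathscr J$,

$$\|z_\nu\|_{R_l}\lesssim1,\qquad[z_\nu]_{R_l}\lesssim\delta_l^\gamma,\qquad|z_\nu-Z_\nu|_{R_l}\lesssim\delta_l^\gamma.\tag{4.3}$$

Here $Z_\mu$ is the polynomial formed from the low coefficients of $z_\mu$ at $t$, and for top $\nu$ we take $Z_\nu=\delta_l^{-1}(\,\cdot-t)_jZ_\mu\in\mathscr P$. The matrix of the $R_l$-normalized $\mathscr J$-coefficients of the $Z_\nu$ at $t$ is nearly triangular, so it has a bounded inverse. Consequently, for each $P'\in\mathscr P$ there is a combination $z$ of the $z_\nu$, with coefficients $\lesssim|P'|_{R_l}$, such that

$$\operatorname{dist}_{R_l}(P'-z)\lesssim\delta_l^\gamma|P'|_{R_l}.\tag{4.4}$$

Put $c_1=2^{\max m_i}(2c_0+1)$ and $F_0=F$. We construct $F_{l+1}=F_l-u_l$ so as to maintain

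$$[F_l]_{R_l}\le2B,\qquad\operatorname{dist}_{R_l}F_l\le c_1B.\tag{4.5}$$

Given $F_l$, take $w\in W$ with $|F_l-w|_{R_l}\le c_1B$. Let $u_l$ be the function $z$ in (4.4) for $P'=J_{R_l}F_l-w$. By (2.2),

$$\operatorname{dist}_{R_l}F_{l+1}\le2c_0B+O(\varepsilon^\gamma B)\le(2c_0+1)B,$$

which gives the second inequality of (4.5) for $l+1$. The first follows from $\sum_{i\le l}[u_i]_{R_i}\lesssim B\sum\delta_i^\gamma\lesssim B\varepsilon^\gamma$. The smallness required of $\varepsilon$ does not depend on $B$.

Let $\chi_l$ be a standard cutoff equal to $1$ on $R_{l+2}$ and supported in $R_{l+1}$, and put $u=\sum\chi_lu_l$. The bound on the $\varphi_\mu$ follows from (4.2). Also $\|\chi_lu_l\|_{R_l}\lesssim B$, by (4.3) and Lemma 1(d).

Let $H\subset Q_1$ be a cube. By (2.3), the terms with $\delta_l\le100\delta_H$ contribute $\lesssim B$ in total to $|u|_H$. If $\delta_H\ge\delta$, there are no other terms. Any other term whose support meets $H$ has $H\subset R_l$. For all but the last two of these, $\chi_l=1$ on $H$, and their seminorms sum to $\lesssim B$ by (4.3). Hence $[u]_{Q_1}\lesssim B$.

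Finally, on $R_l$ with $l\ge1$ we have $F-u=F_{l-1}-\sum_{i\ge l-1}\chi_iu_i$. Thus $\operatorname{dist}_{R_l}(F-u)\lesssim B$, by (4.5) and (2.3). The same bound holds for $l=0$. Each $Q(t,r)$ with $s\le r\le\delta$ lies in one of these cubes of comparable size, and the lemma follows.

Let $L\ge12$, to be fixed later, and put $Q_2=(4L)^{-1}Q_1$. "Dyadic cube" will mean a dyadic subcube of $Q_2$. Let $\mathscr M$ consist of $Q_2$ and all dyadic cubes $R$ such that $(t,2L\delta_R)$ is tame for some $t\in3R$. A metric on $\mathscr M$ is given, for $R\ne R'$, by

$$\varrho(R,R')=\sup_{[F]_{Q_1}\le1}|T_{LR}F-T_{LR'}F|+\omega(LR)\delta_{LR}+\omega(LR')\delta_{LR'}.$$

By Lemma 1(b) and (2.1),

$$\varrho(R,R')\lesssim\frac{\omega(H)\delta_H^2}{\min\{\delta_{LR},\delta_{LR'}\}}\quad\text{if }LR\cup LR'\subset H\subset Q_1.\tag{4.6}$$

For $R\in\mathscr M$, let $\Gamma(R)$ be the set of $P'\in P_1+W$ with the following property. For each $S\subset E$ with $\#S\le k_3$, there are a function $x$ and a frame $f$ at the center of $R$ such that

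$$\|x-P_1\|_{Q_1}\le K_1,\qquad|x-P'|_{LR}\le K_1,\qquad x\text{ and }x\pm f_\mu/K_1\text{ are feasible on }S.\tag{4.7}$$

This set is bounded and convex.

LEMMA 5. *There are constants $K_1$ and $\varepsilon$, depending on $M$ but not on $L$, for which one can choose $P_R\in\Gamma(R)$, $R\in\mathscr M$, so that $|TP_R-TP_{R'}|\lesssim\varrho(R,R')$.*

*Proof.* Take $R_1,\dots,R_N\in\mathscr M$ with $N\le2^D$, in order of increasing size. For each $R_i\ne Q_2$ choose a tame pair $(t^i,s_i)$ with $t^i\in3R_i$ and $s_i=2L\delta_{R_i}$. Let $\#S\le k_2$.

Apply (4.1) at the points $t^i$ and at the centers of all the $R_i$, and let $\bar x$ be the average of the resulting functions $x$. Then $\|\bar x-P_1\|_{Q_1}\le K_0$. Moreover, $\bar x$ and $\bar x\pm f_\mu/(2NK_0)$ are feasible on $S$ for every member $f_\mu$ of every one of these frames.

Starting from $F=\bar x-P_1$, we correct $F$ once for each $t^i$, so that after the $i$th step

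$$\|F\|_{Q_1}\lesssim1,\qquad\operatorname{dist}_{Q(t^j,r)}F\lesssim1\quad\text{for }j\le i,\ s_j\le r\le\varepsilon/2.\tag{4.8}$$

At the $i$th step, let $\delta$ be the least of $\varepsilon/2$ and the distances $|t^i-t^j|_\infty$, $j<i$. For $r\ge\max\{\delta,s_i\}$, the required bound at $t^i$ already holds. Indeed, either $r\ge\varepsilon/6$, or $Q(t^i,r)\subset Q(t^j,3r)$ for some $j<i$ with $s_j\le3r\le\varepsilon/2$.

If $s_i<\delta$, subtract the function $u$ of Lemma 4, formed with the frame at $t^i$. A cube centered at an earlier point $t^j$ meets the support of $u$ only if its side exceeds $\delta$. So the earlier bounds persist, with a larger constant.

There are at most $2^D$ steps, so the constants in (4.8) are independent of $\varepsilon$ and $L$. The multipliers $\varphi_\mu$ used have total size $O(\varepsilon^\gamma)$. Fix $\varepsilon$ so that this is less than $1/(2^{D+2}K_0)$. Then $x=P_1+F$ and $x\pm f_\mu/(2^{D+2}K_0)$ are feasible on $S$.

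Now $LR_i\subset Q(t^i,s_i)$ when $R_i\ne Q_2$, while $LQ_2=\frac14Q_1$. Hence, for a suitable $K_1$, there is a tuple $(P^1,\dots,P^N)\in(P_1+W)^N$ such that (4.7) holds for all the pairs $(R_i,P^i)$ with a single $x$. The tuples with this property form a convex set, decreasing in $S$. By (H), one tuple works for all $S$ with $\#S\le k_3$. For this tuple $P^i\in\Gamma(R_i)$. Comparing with the common function $x$, we get $|TP^i-TP^j|\lesssim\varrho(R_i,R_j)$.

Thus (FS) gives a Lipschitz selection from the closures of the sets $T\Gamma(R)$. Moving the value at $R$ by less than $\omega(LR)\delta_{LR}$ puts it in $T\Gamma(R)$ and raises the Lipschitz constant by at most $1$. Any preimages $P_R\in\Gamma(R)$ will do.

**5. Completion of the induction.** Two dyadic cubes are *neighbors* if they meet and their sides differ by a factor of at most $2$. Let $\Lambda$ be a large constant, independent of $L$. Call a dyadic cube $R$ *good* if $3R$ contains at least two points of $E$, and also contains a point $t$ such that:

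(i) $(t,2L\delta_R)$ is tame;

(ii) $|P_{R'}-P_{R''}|_{LR'}\le\Lambda$ for all neighbors $R',R''\in\mathscr M$ with $t\in3R'$ and $\delta_{R'}\ge\delta_R$.

Good cubes belong to $\mathscr M$, and

$$|P_R-P_{R'}|_{LR}\le\Lambda\quad\text{if }R,R'\text{ are good neighbors}.\tag{5.1}$$

If $R$ is good and $3R\subset3R'$, then $R'$ is good. Since $E$ is finite, small cubes are not good. The maximal dyadic cubes that are not good therefore form a finite partition of $Q_2$. We call them *terminal*.

Let $R^+$ be the parent of $R$, with the convention $Q_2^+=Q_2$. Terminal cubes $R,R'$ that touch are neighbors. For if $\delta_R\le\delta_{R'}/4$, then $R^+$ is good and $3R^+\subset3R'$, which would make $R'$ good.

LEMMA 6. *For suitable constants $\Lambda$ and $M'$, independent of $L$, the pair $(LR^+,P_{R^+})$ is $M'$-improvable whenever $R$ is terminal and $3R$ contains at least two points of $E$.*

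*Proof.* Let $t$ be the center of $R^+$, and put $s=\delta_{LR^+}\le2L\delta_R$. Since $t\in R$, either (i) or (ii) fails at $t$. Fix $S\subset E\cap LR^+$ with $\#S\le k_3$, and take $x$ and $f$ as in (4.7) for $P_{R^+}$. Then $\|x-P_{R^+}\|_{LR^+}\le2K_1$. We apply Lemma 3 with $LR^+$ as the small cube.

For $H=Q(t,\delta)$ with $s\le\delta\le1$, put $v_\mu=\rho_\mu(H)f_\mu$. By (2.3) and (4.2), $\rho_\mu(H)\lesssim1$ and $|T_{LR^+}v_\mu|\lesssim\omega(H)\delta^2/s$. So these functions satisfy (3.1) and the feasibility hypothesis of Lemma 3, provided that $\tau(t,\delta)\lesssim1$.

Suppose (i) fails. Then $\tau(t,s)>\eta$, while $\tau(t,1)\le K_0$. Choose $\delta\in[s,1]$ with $\eta\le\tau(t,\delta)\lesssim1$, and let $\nu\prec\mu$ attain the maximum defining $\tau$. Necessarily $\nu\notin\mathscr A$. The label in which $\nu$ replaces $\mu$ has higher rank, and its minor is $\pm\tau(t,\delta)$. Lemma 3 applies.

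Suppose now that (i) holds, but (ii) fails for $R',R''$. Take $H=Q(t,3L\delta_{R'})$. This cube lies in $Q_1$ and contains $LR'$, $LR''$ and $LR^+$, each of which contains $t$. Also $(t,\delta_H)$ is tame.

By Lemma 5 and (4.6), the $H$-normalized top coefficients of $P_{R'}-P_{R''}$ are $\lesssim1$. For large $\Lambda$, some $H$-normalized low coefficient at $t$ is therefore $\gtrsim\Lambda$.

Let $x',x''$ be functions as in (4.7) for $P_{R'},P_{R''}$ and the set $S$. By Lemma 1(a) and (2.3), the $H$-normalized low coefficients at $t$ of $x,x',x''$ differ by $O(1)$ from those of $P_{R^+},P_{R'},P_{R''}$. Hence, for $y=x'$ or $y=x''$, the largest $H$-normalized low coefficient of $y-x$ has modulus $\zeta\gtrsim\Lambda$. The coefficients indexed by $\mathscr A$ are $O(1)$, because the three polynomials lie in $P_1+W$. For large $\Lambda$, the maximum is thus attained at some $\nu\notin\mathscr A$, and $\zeta\ge1$.

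Put $v_1=(y-x)/\zeta$. Then $x+v_1$ is feasible on $S$. Let $\tilde R$ be whichever of $R',R''$ corresponds to $y$. We have

$$T_{LR^+}(y-x)=(T_{LR^+}y-TP_{\tilde R})+(TP_{\tilde R}-TP_{R^+})+(TP_{R^+}-T_{LR^+}x).$$

Each term is $\lesssim\omega(H)\delta_H^2/s$, by (4.7), Lemma 5 and (4.6). So $v_1$ satisfies (3.1). The minor of $v_1$ and the $v_\mu$ for the label $\mathscr A\cup\{\nu\}$ has modulus $1+O(1/\Lambda)$. Lemma 3 applies again, and Lemma 6 is proved.

Let $\varepsilon'$ be the shrinking factor that the induction hypothesis provides for $M'$-improvable pairs, and fix $L\ge\max\{12,4/\varepsilon'\}$. From here on, $\lesssim$ may depend on $\varepsilon$ and $L$, which have been determined by $M$.

For every terminal $R$ there is a function $x_R$ with

$$\|x_R-P_{R^+}\|_{3R}\lesssim1,\qquad x_R\text{ feasible on }E\cap3R.\tag{5.2}$$

If $3R$ contains at most one point of $E$, this follows from (4.7). Otherwise it follows from Lemma 6, since $3R\subset\varepsilon'LR^+$.

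By (4.7) and the choice of $P_1$, we have $|P_{Q_2}-P|_{Q_2}\lesssim1$. So it suffices to find $x$, feasible on $E\cap Q_2$, with $\|x-P_{Q_2}\|_{Q_2}\lesssim1$. If $Q_2$ is terminal, (5.2) does this.

Otherwise take a nonnegative Whitney partition of unity $\varphi_R$ on $Q_2$, indexed by the terminal cubes, with $\varphi_R$ supported in $\frac98R$. Two of these enlarged cubes meet only if the original cubes touch. Put $x=\sum\varphi_Rx_R$. By convexity, $x$ is feasible on $E\cap Q_2$. Near a terminal cube $R$,

$$x-P_{R^+}=\sum_{R'\text{ touching }R}\varphi_{R'}\,(x_{R'}-P_{R^+}).$$

The parents of these cubes are good neighbors of $R^+$. Hence (5.1), (5.2) and Lemma 1(d) give $|x-P_{R^+}|_R\lesssim1$. They also give $\min_{P'}|x-P'|_H\lesssim1$ for every cube $H\subset Q_2$ that meets $R$ and has $100\delta_H\le\delta_R$.

For any other cube $H\subset Q_2$, all terminal cubes meeting $H$ have side less than $100\delta_H$. Take their ancestors of a common side between $100\delta_H$ and $200\delta_H$, or take $Q_2$ if there are none so large. These ancestors are good and touch one another. Let $R_*$ be one of them. Sum (5.1) along each chain of ancestors, using (2.3) with $h=m_i$. This gives $|x-P_{R_*}|_H\lesssim1$.

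Thus $[x]_{Q_2}\lesssim1$, and the case $H=Q_2$ gives $|x-P_{Q_2}|_{Q_2}\lesssim1$. Lemma 2 holds with $\varepsilon_0=\varepsilon/(4L)$, and Theorem 1 is established.

**6. Minimum energy and the dual problem.** We return to (1.1) and (1.2). The integer $k$ is that of Theorem 1.

THEOREM 2. *Assume* (1.3) *and the boundedness assumption, and let $g\in L^p(R^n)$ be nonnegative and nonzero. Suppose that on every set of at most $k$ points there is a feasible $x$ with $|\nabla^mx|\le g$ almost everywhere. Then there is an $x$ satisfying* (1.2) *with $\|\nabla^mx\|_p\le C\|g\|_p$, where $C$ depends only on $n,d,m_1,\dots,m_d$ and $p$.*

*Proof.* Fix $r$ with $\max\{1,n/m_*\}<r<p$, and put

$$\omega(Q)=\sup_{H\supset Q}\Big(\frac1{|H|}\int_Hg^r\Big)^{1/r},$$

the supremum being over cubes. Let $R\subset Q$ and $H\supset R$. Then $H\subset3Q$ if $\delta_H\le\delta_Q$, and $Q\subset3H$ otherwise. This proves (2.1) with $\lambda=n/r<m_*$ and $a=3^{n/r}$.

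By the Sobolev–Poincaré inequality, $|\nabla^mx|\le g$ implies $[x]\lesssim1$. Theorem 1, applied to a multiple of $\omega$, gives an everywhere feasible $x$ with $[x]\lesssim1$.

Let $x^\delta$ be the convolution of $x$ with a standard mollifier supported in $Q(0,\delta)$. The operator $x\mapsto\nabla^mx^\delta$ annihilates $\mathscr P$. Therefore

$$|\nabla^mx^\delta(t)|\lesssim\omega(Q(t,\delta))\le(\mathsf Mg^r)(t)^{1/r},$$

where $\mathsf M$ is the uncentered maximal operator. The maximal theorem and the limit $\delta\to0$ give the result.

Now let $p<\infty$, and let $p'$ be the conjugate exponent. A *multiplier* is a finitely supported function $v:R^n\to R^d$, regarded as an atomic measure. A *costate* of $v$ is a function $q\in L^{p'}$ such that

$$\sum_tv(t)\cdot x(t)=\int q\cdot\nabla^mx\quad\text{whenever }\nabla^mx\in L^p.\tag{6.1}$$

When $n=m=1$, $q$ is an arc of bounded variation with jumps $-v(t)$, as in [10].

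THEOREM 3. *Assume* (1.3) *with $p<\infty$, and let $C$ be as in Theorem 2. Every multiplier $v$ with a costate $q$ is a finite sum of multipliers $v_j$ such that each $v_j$ has at most $k$ atoms, each $v_j(t)$ is a nonnegative multiple of $v(t)$, and the $v_j$ have costates $q_j$ with*

$$\Big\|\sum_j|q_j|\Big\|_{p'}\le C\|q\|_{p'}.$$

In particular, if $v$ takes its values in the normal cones to $X(t)$ along a feasible function, then so does every $v_j$.

*Proof.* We may assume $v\ne0$ and $\|q\|_{p'}=1/C$. Let $E$ be the support of $v$, and let $S$ range over its subsets of at most $k$ points. Let $G\subset R^E$ consist of the sums $\sum_Sc_S$, where $c_S\ge0$ vanishes off $S$ and the multipliers $c_Sv$ have costates $q_S$ with $\|\sum|q_S|\|_{p'}\le1$. This set is convex and contains $0$. It is closed, by weak compactness in $L^{p'}$. We must show that it contains $\mathbf 1=(1,\dots,1)$.

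If it does not, there is a $b\in R^E$ with $b\cdot\mathbf 1>1>\sup_{c\in G}b\cdot c$. Let $\beta$ be the infimum of $\|\max_S|\nabla^mx_S|\|_p$ over families $(x_S)$ satisfying

$$v(t)\cdot x_S(t)\ge b(t)\quad\text{for }t\in S.$$

These finitely many inequalities can be satisfied strictly, so there are Lagrange multipliers $c_S(t)\ge0$. By homogeneity of the objective, $\beta=b\cdot\sum_Sc_S$, and

$$\sum_S\sum_{t\in S}c_S(t)\,v(t)\cdot x_S(t)\le\big\|\max_S|\nabla^mx_S|\big\|_p$$

for all families $(x_S)$. The Hahn–Banach theorem in $L^p(\ell^\infty)$ supplies costates showing that $\sum c_S\in G$. Hence $\beta<1$.

Theorem 2 now gives one $x$ with $v(t)\cdot x(t)\ge b(t)$ on all of $E$ and $\|\nabla^mx\|_p\le C$. By (6.1), $b\cdot\mathbf 1\le C\|q\|_{p'}=1$, a contradiction.

COROLLARY. *Assume* (1.3) *with $p<\infty$, and the boundedness assumption. Let $V$ be the infimum in* (1.1)–(1.2), *and let*

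$$V_k=\sup\ \sum_j\sum_t\ \inf_{\xi\in X(t)}v_j(t)\cdot\xi,$$

*the supremum being over finite families of multipliers $v_j$, each with at most $k$ atoms, having costates with $\|\sum|q_j|\|_{p'}\le1$. Then $V_k\le V\le CV_k$. In particular, the constraints can be met at finite cost if and only if $V_k<\infty$.*

*Proof.* The first inequality follows from (6.1). Let $0<\beta<V$. There is a finite set $E$ on which no $x$ of cost at most $\beta$ is feasible. This is clear when there are finitely many constraints, and otherwise it follows by compactness, as in the proof of Theorem 1.

Separation in $(R^d)^E$ gives a multiplier $v\ne0$ with

$$\sum_t\inf_{\xi\in X(t)}v(t)\cdot\xi\ \ge\ \sup\Big\{\sum_tv(t)\cdot x(t)\ \Big|\ \|\nabla^mx\|_p\le\beta\Big\}.$$

The right side is finite and positive, so it equals $\beta\|q\|_{p'}$ for a costate $q$ of $v$. The splitting in Theorem 3 preserves the left side. Hence $V_k\ge\beta/C$.

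**7. Linear control systems.** Consider a time-invariant system with constrained outputs,

$$\dot z=Az+Bu,\qquad z(0)=0,\qquad y(t)=Cz(t)\in Y(t)\quad\text{for every }t\in[0,1].\tag{7.1}$$

In this section $C$ is a matrix with $d$ independent rows $C_i$, and $(A,B)$ is controllable. A nonzero initial state can be absorbed in $Y$.

Let $m_i$ be the least positive integer with $\Delta_i=C_iA^{m_i-1}B\ne0$. The system has a *vector relative degree* if the rows $\Delta_i$ are independent. This is the decoupling condition of Falb and Wolovich [4].

THEOREM 4. *For such a system and $1<p\le\infty$, the following are equivalent.*

(a) *There are constants $k$ and $K$ with this property, for all closed convex sets $Y(t)$ and all nonzero $g\ge0$ in $L^p(0,1)$: if the constraints at any $k$ times can be met by a control with $|u|\le g$, then all can be met by a control with $\|u\|_p\le K\|g\|_p$.*

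(b) *The system has a vector relative degree after some invertible linear change of the outputs.*

*Proof.* We always have

$$y_i^{(j)}=C_iA^jz\quad(j<m_i),\qquad y_i^{(m_i)}=C_iA^{m_i}z+\Delta_iu.\tag{7.2}$$

Assume (b), and make the change of outputs. Put $X(t)=\{0\}$ for $t<0$, $X(t)=Y(t)$ on $[0,1]$, and $X(t)=R^d$ for $t>1$. Extend outputs by zero to the left and by their Taylor polynomials in $\mathscr P$ to the right. If $|u|\le g$, then $|\nabla^my|$ is bounded by a constant times $g+\|g\|_1$ on $[0,1]$, and it vanishes elsewhere.

Theorem 2 gives a function $x$ feasible for $X$, with $\|\nabla^mx\|_p$ bounded by a constant times $\|g\|_p$. Using a right inverse of the matrix with rows $\Delta_i$, choose the feedback for which

$$\Delta_iu=x_i^{(m_i)}-C_iA^{m_i}z.$$

Then $y=x$ on $[0,1]$, by (7.2), and Gronwall's inequality bounds $\|u\|_p$. This proves (a).

Now suppose (b) fails. The spaces $\{c\mid cCA^lB=0\text{ for }l<j\}$ decrease to $\{0\}$ as $j$ increases. Choose a basis of outputs adapted to them. Then the rows $\Delta_i$ having the same $m_i$ are independent, but there is a relation $\sum_{i\in I}b_i\Delta_i=0$ with $I$ nonempty and all $b_i\ne0$.

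Number the outputs so that $1\in I$ and $r=m_1$ is the largest order occurring in $I$. Choose $\xi$ with $\Delta_1\xi=1$ and with $\Delta_i\xi=0$ for the other indices of order $r$. For $h=1/N$ impose the constraints

$$|y_i(t)|\le K'h^{m_i+1}\quad(i\in I\setminus\{1\},\ 0\le t\le1),$$

$$|y_1(jh)-(-1)^j\kappa h^r|\le K'h^{r+1}\quad(0<j<N).$$

Given $k$ times, choose a smooth $\psi$ that is constant near each of them, equals $(-1)^j\kappa h^r$ at those of the form $jh$ with $0<j<N$, and is supported within $h/2$ of the latter. Each transition has a free interval of length $h/(2k+2)$ available. So for small $\kappa=\kappa(k)>0$ we can arrange that $|\psi^{(l)}|\le h^{r-l}$ for $l\le r$.

For $u=\xi\psi^{(r)}$, integration by parts gives

$$y_i=(\Delta_i\xi)\,\psi^{(r-m_i)}+O(h^{m_i+1})\quad(i\in I).$$

With $K'$ large and independent of $h$, the constraints at the given times are thus met, and $|u|\le|\xi|$. If (a) held, all the constraints could be met by controls bounded in $L^p$ uniformly in $h$.

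Let $\phi$ be the B-spline of integral $1$ with knots $h,2h,\dots,(r+1)h$. By (7.2),

$$\sum_{i\in I}b_i\int\phi\,y_i^{(m_i)}\,dt=\int\phi\sum_{i\in I}b_iC_iA^{m_i}z\,dt.$$

The right side tends to $0$ with $h$, since $z=O(h^{1-1/p})$ on the support of $\phi$. On the left, the terms with $i\ne1$ are $O(h)$, because $\phi^{(m_i)}$ is a measure of mass $O(h^{-m_i})$. The integral for $i=1$ is $h^{-r}$ times the $r$th difference of $y_1$ at the knots, which is $\pm2^r\kappa+O(h)$. This is impossible for small $h$, so (a) fails.

*Remark.* Condition (b) holds for the system $\dot z=Az+u$ of [10], with constant $A$ and constraints on the whole state. It also holds for chains of integrators of any lengths, with constraints on the positions. It fails for the double integrator when position and velocity are both constrained.

## REFERENCES

[1] A. P. CALDERÓN, *Estimates for singular integral operators in terms of maximal functions*, Studia Math., 44 (1972), pp. 563–582.

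[2] J. CARRUTH AND A. ISRAEL, *An example related to Whitney's extension problem for $L^{2,p}(R^2)$ when $1<p<2$*, preprint, 2023.

[3] M. DRAKE, C. FEFFERMAN, K. REN AND A. SKOROBOGATOVA, *Sobolev extension in a simple case*, preprint, 2023.

[4] P. L. FALB AND W. A. WOLOVICH, *Decoupling in the design and synthesis of multivariable control systems*, IEEE Trans. Automatic Control, 12 (1967), pp. 651–659.

[5] C. FEFFERMAN, *A sharp form of Whitney's extension theorem*, Ann. of Math., 161 (2005), pp. 509–577.

[6] C. FEFFERMAN, A. ISRAEL AND G. K. LULI, *Sobolev extension by linear operators*, J. Amer. Math. Soc., 27 (2014), pp. 69–145.

[7] ———, *Finiteness principles for smooth selection*, Geom. Funct. Anal., 26 (2016), pp. 422–477.

[8] C. FEFFERMAN AND P. SHVARTSMAN, *Sharp finiteness principles for Lipschitz selections*, Geom. Funct. Anal., 28 (2018), pp. 1641–1705.

[9] T. PENNANEN AND A.-P. PERKKIÖ, *Duality in convex problems of Bolza over functions of bounded variation*, SIAM J. Control Optim., 52 (2014), pp. 1481–1498.

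[10] R. T. ROCKAFELLAR, *State constraints in convex control problems of Bolza*, SIAM J. Control, 10 (1972), pp. 691–715.

[11] P. SHVARTSMAN, *On the traces of functions of the Zygmund class*, Siberian Math. J., 28 (1987), pp. 853–863.

[12] ———, *The Whitney extension problem for Zygmund spaces and Lipschitz selections in hyperbolic jet-spaces*, preprint, 2009.

[13] ———, *Sobolev $L^2_p$-functions on closed subsets of $R^2$*, Adv. Math., 252 (2014), pp. 22–113.

[14] ———, *Whitney-type extension theorems for jets generated by Sobolev functions*, Adv. Math., 313 (2017), pp. 379–469.
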